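# Learning the Temporal Correlation Leaves Tempered Sparse Bayesian Learning with a Single Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minima of sparse Bayesian learning (SBL) for multiple measurement vectors when the sources share a learned temporal covariance matrix $B$. We temper the cost function by lowering the coefficient of $\log\det B$, and we add a small ridge to $B$. Suppose that the $N\times M$ dictionary is Gaussian, and that the $K\le(1-\varepsilon)N$ sources are arbitrary apart from being in general position. We prove that order $\log(eM/N)$ noiseless measurement vectors then suffice for the cost to have exactly one stationary point. Its support is the true support. This holds however strongly the sources are correlated in time, and at a fixed ratio $M/N$ a constant number of measurement vectors is enough. Under a restricted isometry condition the same conclusion holds for a single measurement vector. The sequential SBL algorithm converges to the stationary point from every initialization, and all stationary points are stable under noise. The proof represents the SBL cost as an average over random supports.

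## I. Introduction

The multiple measurement vector (MMV) model is

$$Y=\Phi X+V.\tag{1}$$

Here $\Phi\in\mathbb R^{N\times M}$, with $N\le M$, is a known dictionary and $V$ is noise. The matrix $X\in\mathbb R^{M\times L}$ has $K$ nonzero rows, called sources, which are indexed by a set $S$.

Zhang and Rao [1] gave the $i$-th row the prior $\mathcal N(0,\gamma_iB)$ and learned $B$ together with $\gamma$. Their algorithms, T-SBL and T-MSBL, recovered many sources from few measurement vectors. In noiseless experiments they kept doing so when the temporal correlation was within $10^{-10}$ of one. The explanation offered was that $B$ keeps the iterations away from local minima. The analysis in [1] locates the global minimum and shows that a local minimum has at most $NL$ nonzero hyperparameters. It leaves open whether wrong local minima exist, and whether learning $B$ can remove them.

For SBL without a learned $B$, local minima have been excluded for special sources. Wipf and Rao [2] require orthogonal sources, and hence $L\ge K$. Wipf, Rao and Nagarajan [3] take $L=1$ and require widely separated magnitudes. The recovery guarantees in [4], [5] concern global minimizers, and [5] lists the success of the iterative algorithm as an open problem. Recent work has developed new optimization methods for the SBL cost [6], [7]. The rank-aware penalties of [8], [9] come with local convergence results. Results that control all stationary points are available for weakly convex penalties [10], but they do not cover the SBL cost.

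Greedy subspace methods are better understood [11], [12]. The closest recovery result is due to Blanchard and Davies [13]. For Gaussian dictionaries and sources in general position, they show that order $K+(K/L)\log M$ measurements suffice for rank-aware pursuit.

In this work we show that one change to the cost underlying T-MSBL removes all wrong stationary points. The coefficient $N$ of $\log\det B$ is replaced by a number $\nu$ between $K$ and $N$. For a Gaussian dictionary and a suitable $\nu$, the resulting nonconvex cost has a single stationary point when

$$N\ \ge\ (1+\varepsilon)K+C_\varepsilon\,\frac KL\,\log\frac{eM}{K}$$

and $L$ is at most a small fraction of $N$. The leading term is optimal, because $N\ge K$ is needed even when the support is known. The sources need not be orthogonal, random or well conditioned.

Section II defines the cost and Section III gives the learning rules. Section IV states the results. Sections V and VI contain discussions and conclusions, and the proofs are in the Appendix.

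We use the following notation.

- $\phi_j$ is the $j$-th column of $\Phi$, and $x_j$ is the $j$-th row of $X$.
- For an index set $T$, $\Phi_T$ is a column submatrix and $X_T$ is a row submatrix. $T^c$ is the complement and $|T|$ is the cardinality.
- $P_T^\perp$ is the projector onto the orthogonal complement of the range of $\Phi_T$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $A^\top$ is the transpose of $A$.

## II. Tempered Sparse Bayesian Learning Framework

T-MSBL replaces the data covariance $\lambda I+\Phi\Gamma\Phi^\top\otimes B$ by $(\lambda I+\Phi\Gamma\Phi^\top)\otimes B$, where $\Gamma=\mathrm{diag}(\gamma)$. The two agree when $\lambda=0$. In the second form, $\lambda>0$ can be absorbed into $\gamma$ and $B$. We therefore put

$$\Sigma=I+\Phi\Gamma\Phi^\top,\qquad \Omega=\Sigma^{-1},\qquad \widehat X=\Gamma\Phi^\top\Omega Y,$$

so that $\widehat X$ is the posterior mean. We consider the cost

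$$\mathcal L(\gamma,B)=L\log\det\Sigma+\nu\log\det B+\mathrm{Tr}\big[B^{-1}(Y^\top\Omega Y+\eta I)\big].\tag{2}$$

For $\nu=N$ and $\eta=0$ this is twice the negative log-likelihood, up to a constant. The ridge $\eta>0$ is similar to the one used in [1]. We call the cost *tempered* when $\nu<N$, which amounts to an improper prior on $B$. For $L=1$, conjugate priors on the noise level lead to a cost of the same form with $\nu>N$ [14].

The minimum over $B$ is attained at $B=Q/\nu$, where $Q=\eta I+Y^\top\Omega Y$. Up to a positive factor and an additive constant, the remaining cost is

$$F(\gamma)=\theta\log\det\Sigma+\log\det Q,\qquad \theta=L/\nu.\tag{3}$$

It is coercive on $\gamma\ge0$ and satisfies $F\ge L\log\eta$. For $\eta=0$ it depends on $Y$, up to a constant, only through the column space of $Y$; compare [15].

Define

$$\alpha_j=\phi_j^\top\Omega\phi_j,\qquad \rho_j=\frac{\phi_j^\top\Omega YQ^{-1}Y^\top\Omega\phi_j}{\alpha_j},\qquad d(\gamma)=\sum_j\gamma_j\alpha_j=\mathrm{Tr}(I-\Omega).$$

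We have $0\le\rho_j<1$. The number $d(\gamma)$ is the effective number of active columns. Differentiation gives

$$\partial F/\partial\gamma_j=\alpha_j(\theta-\rho_j).$$

Thus $\gamma$ is *stationary* if $\rho_j\le\theta$ for all $j$, with equality whenever $\gamma_j>0$. Every local minimum is stationary.

For every $\gamma$,

$$\sum_j\gamma_j\alpha_j\rho_j=\mathrm{Tr}\big[Q^{-1}Y^\top(\Omega-\Omega^2)Y\big]\le L.\tag{4}$$

At a stationary point the left side equals $\theta d(\gamma)$, so $d(\gamma)\le\nu$. This is the purpose of tempering. We call $\gamma$ *$\varepsilon$-stationary* if

$$\max_j\rho_j\le(1+\varepsilon)\theta\qquad\text{and}\qquad d(\gamma)\le(1+\varepsilon)\nu.\tag{5}$$

## III. Estimation of Hyperparameters

The T-MSBL rule for $\gamma$ in [1], used with $B=Q/\nu$, becomes

$$\gamma_j\leftarrow\frac1L\widehat X_jB^{-1}\widehat X_j^\top+\gamma_j-\gamma_j^2\alpha_j=\gamma_j+\gamma_j^2\alpha_j\Big(\frac{\rho_j}\theta-1\Big).\tag{6}$$

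Tempering thus enters only through the normalization of $B$.

We also use the sequential strategy of Tipping and Faul [16]. If $\gamma_j$ is changed by $t/\alpha_j$, where $t\ge-\gamma_j\alpha_j$, then rank-one update formulas show that $F$ changes by

$$\theta\log(1+t)+\log\Big(1-\frac{\rho_jt}{1+t}\Big).\tag{7}$$

Minimizing over $t$ gives

$$\gamma_j\leftarrow\max\Big\{0,\ \gamma_j+\frac{\rho_j-\theta}{\theta(1-\rho_j)\alpha_j}\Big\}.\tag{8}$$

The *sequential algorithm* applies (8), at each iteration, to an index that lowers $F$ the most.

## IV. Analysis of Global Minimum and Local Minima

Throughout the analysis we fix $0<\varepsilon\le1/4$ and put

$$\delta=\varepsilon^2/72,\qquad s=\big\lceil(1+2\varepsilon)\nu+100\varepsilon^{-3}\big\rceil.$$

We assume that

$$L\le K\le(1-2\varepsilon)\nu,\qquad s<N,$$

and that any $N$ columns of $\Phi$ are independent. We also assume that the sources are in *general position*: any $L$ of them are independent. This is the row-nondegeneracy condition of [12]. Two positive numbers quantify the last two assumptions.

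- $a$ is the minimum of $\|P_T^\perp\phi_j\|^2/\|\phi_j\|^2$ over $|T|\le s$ and $j\notin T$.
- $\sigma$ is the smallest singular value of any $L\times L$ matrix formed from $L$ sources normalized to unit length.

### A. Analysis of the Stationary Points

For $J\subset S$ with $|J|=L$, let $E_J$ consist of the columns of $I_M$ indexed by $J$.

**Definition.** The pair $(\Phi,X)$ satisfies the *volume condition* if there are numbers $h_0\ge\dots\ge h_s>0$ with the following properties. For every $T$ with $|T|\le s$, and every $Z$ equal to $X$ or to some $E_J$,

$$e^{-\delta L}h_{|T|}^L\det(Z_{T^c}^\top Z_{T^c})\le\det(Z^\top\Phi^\top P_T^\perp\Phi Z)\le e^{\delta L}h_{|T|}^L\det(Z_{T^c}^\top Z_{T^c}).\tag{9}$$

In addition, whenever $J\cap T=\emptyset$,

$$\mathrm{Tr}(\Phi_J^\top P_T^\perp\Phi_J)\le e^\delta Lh_{|T|}.\tag{10}$$

The condition asks that $L$-dimensional volumes be preserved, as in [17]. It allows a few directions to be strongly distorted. It is unchanged when $X$ is replaced by $XA$ with $A$ invertible.

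Three lemmas lead to the main result. Let $\mu_\gamma$ be the following distribution on subsets of $\{1,\dots,M\}$:

$$\mu_\gamma(T)=\frac{\det(\Phi_T^\top\Phi_T)\prod_{j\in T}\gamma_j}{\det\Sigma}.$$

This is a determinantal point process. The first lemma collects standard facts about such processes [18], [19].

**Lemma 1.** *Let $T\sim\mu_\gamma$. For every matrix $W$ with $N$ rows,*

$$\det(W^\top\Omega W)=\mathbb E\det(W^\top P_T^\perp W).\tag{11}$$

*If $d(\gamma)\le(1+3\varepsilon/2)\nu$, then $\Pr(|T|\le s)\ge e^{-\delta}$, and the event $|T|\le s$ carries at least a fraction $e^{-\delta}$ of the expectation in (11).*

Now put

$$Q_0(\gamma)=(\Phi X)^\top\Omega\,\Phi X,\qquad H(\gamma)=\sum_{i\in S}\alpha_i\,x_i^\top x_i.$$

The matrix $H$ is $Q_0$ with all cross terms between sources deleted. The next lemma says that the cross terms hardly affect the determinant, uniformly in $\gamma$.

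**Lemma 2.** *Under the volume condition, every $\gamma$ with $d(\gamma)\le(1+3\varepsilon/2)\nu$ satisfies*

$$e^{-6\delta L}\det H\le\det Q_0\le e^{3\delta L}\det H.$$

Let $\rho_j^0$ be the value of $\rho_j$ when $V=0$ and $\eta=0$. Convexity turns Lemma 2 into a bound on the gradient.

**Lemma 3.** *Under the volume condition, every $\gamma$ with $d(\gamma)\le(1+\varepsilon)\nu$ satisfies*

$$\sum_{i\in S}\rho_i^0\ge(1-\varepsilon/2)L.$$

Hence some true source has $\rho_i^0>\theta$, and increasing its hyperparameter lowers the noiseless cost. The descent can stop only when the residual reaches the level of the noise and the ridge.

**Theorem 1.** *Assume the volume condition.*

*(a) For every $V$ and every $\eta>0$, every $\varepsilon$-stationary point, and in particular every local minimum of $F$, satisfies*

$$\max_j\|\phi_j\|\,\|\widehat X_j-x_j\|\le C\sqrt{\|V\|^2+\eta},\qquad C=\frac{40K^{5/2}(2K)^{L/2}}{\sigma^2(a\varepsilon)^{3/2}}.\tag{12}$$

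*(b) Let $V=0$. There is $\eta_0>0$, depending on $\Phi$, $X$, $\nu$ and $\varepsilon$, such that for $0<\eta<\eta_0$ the function $F$ has exactly one stationary point. This point is the global minimum, and its support is $S$.*

The proofs are given in the Appendix.

Suppose that the Gram matrix of any $s+K$ columns has its spectrum in $[e^{-\delta},e^\delta]$. Schur complements inherit these bounds, so the volume condition holds with $h_k=1$ for every $X$. Thus a restricted isometry property of order $O(K)$ gives Theorem 1 for all sources in general position at once. This includes every $K$-sparse vector when $L=1$.

### B. Gaussian Dictionaries

When $L$ is larger, the volume condition holds far beyond the range of restricted isometries.

**Theorem 2.** *There are constants $C_\varepsilon,c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Let $X$ be fixed, with sources in general position, and let $\Phi$ have independent $\mathcal N(0,1/N)$ entries. Suppose that*

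$$K\le(1-2\varepsilon)\nu,\qquad \nu\le(1-4\varepsilon)N,\qquad C_\varepsilon\frac\nu N\log\frac{eM}\nu\le L\le\min\{K,c_\varepsilon N\}.$$

*Then, with probability at least $1-e^{-c_\varepsilon NL}$, the conclusions of Theorem 1 hold simultaneously for all source matrices $XA$ with $A$ invertible.*

The choice $\nu=K/(1-2\varepsilon)$ gives the measurement bound in the Introduction, after renaming $\varepsilon$. The following choice needs no knowledge of $K$.

**Corollary 1.** *Let $\varepsilon<1/6$ and $\nu=(1-4\varepsilon)N$. After enlarging $C_\varepsilon$, the conclusion of Theorem 2 holds whenever*

$$K\le(1-6\varepsilon)N,\qquad C_\varepsilon\log(eM/N)\le L\le\min\{K,c_\varepsilon N\}.$$

Surplus measurement vectors can be handled by replacing $Y$ with $YR$, where $R$ is a generic matrix with fewer columns. This preserves the support and general position.

### C. Convergence of the Algorithms

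**Theorem 3.** *From any starting point $\gamma^{(0)}$, the sequential algorithm reaches an $\varepsilon$-stationary point within*

$$\frac{6M}{\varepsilon^2L}\big(F(\gamma^{(0)})-L\log\eta\big)$$

*iterations. For $\gamma^{(0)}=0$ this is at most $6M\varepsilon^{-2}\log(1+\|Y\|^2/\eta)$. All limit points of the algorithm are stationary. The limit of any convergent run of (6) from a positive starting point is also stationary.*

In the setting of Theorem 1(b), the sequential algorithm therefore converges to the global minimum from every initialization. For $V=0$, error $\xi$ in (12) is obtained with $\eta=(\xi/C)^2$. From $\gamma^{(0)}=0$ this takes $O(M\varepsilon^{-2}\log(2+C\|Y\|/\xi))$ iterations. The conditioning of the sources enters only inside the logarithm.

## V. Discussions

### A. The Matrix $B$: Why Correlation Does No Harm

Imposing a common temporal covariance $B_0$ on white sources multiplies $X$ on the right by $B_0^{1/2}$. The event in Theorem 2 is the same for every $B_0$. Likewise, Gaussian AR(1) sources with any coefficients in $(-1,1)$ are almost surely in general position, whatever their amplitudes. So the number of sources covered by the theorem does not fall as the correlation approaches one. This agrees with the extreme experiment in [1].

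The proof also shows what learning $B$ contributes. Minimizing over $B$ replaces a trace by a determinant, in which all $L$ temporal directions count equally. A Gaussian dictionary distorts this determinant by $e^{\pm\delta L}$ with probability only $e^{-cNL}$. That is small enough to rule out all wrong supports together.

### B. The Parameter $\nu$ and the Untempered Cost

The lower limit on $\nu$ is essentially necessary. If $V=0$, $\gamma$ is supported on $S$ and $\widehat X\to X$, then every $\gamma_i$ with $i\in S$ tends to infinity, so $d(\gamma)\to K$. At stationary points $d(\gamma)\le\nu$.

Theorem 2 also constrains the untempered cost, whose stationary points have $\rho_j\le L/N$. If such a point has $d(\gamma)\le\nu$, then it satisfies (5), and hence (12). In the setting of Corollary 1, a stationary point of the untempered cost can therefore violate (12) only if it uses more than $(1-4\varepsilon)N$ effective columns.

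### C. Limitations

We do not exclude these saturated stationary points when $\nu=N$. Our cost uses the Kronecker covariance of T-MSBL, which differs from that of T-SBL when $\lambda>0$. The constant in (12) is large, so part (a) establishes stability but gives no sharp noise threshold. The constants $C_\varepsilon$ are not optimized, and they do not cover the small dimensions simulated in [1]. Convergence is proved for the sequential algorithm, while for (6) we only identify the limit when it exists.

## VI. Conclusions

We proved that SBL with a learned temporal covariance has a single stationary point once its cost is tempered and slightly regularized. For Gaussian dictionaries, an arbitrarily small relative amount of tempering suffices when $L$ is of order $\log(eM/N)$. The number of sources may then be any fixed fraction of $N$ below one, and their temporal correlation is unrestricted. A standard SBL algorithm finds the solution from any starting point.

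## Appendix

### A. Proof of Lemma 1

Put $A=\Phi\Gamma^{1/2}$ and $\mathrm{gr}(W)=\det(W^\top W)$. Then

$$\mathrm{gr}([A_T,W])=\mathrm{gr}(A_T)\det(W^\top P_T^\perp W).$$

Expansion in principal minors, followed by a Schur complement, gives

$$\sum_T\mathrm{gr}([A_T,W])=\det\begin{bmatrix}I+A^\top A&A^\top W\\W^\top A&W^\top W\end{bmatrix}=\det\Sigma\,\det(W^\top\Omega W).$$

With $W$ empty, this shows that $\mu_\gamma$ is a probability distribution. In general it gives (11).

Let $\kappa_k$ be the eigenvalues of $A^\top A$. Then $\mathbb Ez^{|T|}=\prod_k(1+z\kappa_k)/(1+\kappa_k)$. So $|T|$ is distributed as a sum of independent Bernoulli variables, with mean $d(\gamma)$ and variance at most $d(\gamma)$.

Put $d_1=(1+3\varepsilon/2)\nu$. We have $s-d_1\ge\varepsilon\nu/2+100\varepsilon^{-3}$, and therefore

$$(s-d_1)^2\ge200\nu/\varepsilon^2\ge2d_1/\delta.$$

Chebyshev's inequality gives $\Pr(|T|\le s)\ge1-\delta/2\ge e^{-\delta}$.

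For the last claim we may assume that $W$ has full column rank. Let $P$ project onto the orthogonal complement of its range. Then $\mathrm{gr}([A_T,W])=\mathrm{gr}(W)\,\mathrm{gr}(PA_T)$. Reweighting $\mu_\gamma$ by $\det(W^\top P_T^\perp W)$ thus gives a distribution of the same form, with $PA$ in place of $A$. Since $A^\top PA\preceq A^\top A$, its mean size is at most $d(\gamma)$. The same Chebyshev bound applies. ∎

### B. Proof of Lemma 2

Write $f_Z=\det(Z^\top\Phi^\top\Omega\Phi Z)$ and $f_J=f_{E_J}$. Let $\tilde f_Z$ be the expectation (11) for $W=\Phi Z$, restricted to $|T|\le s$. By Lemma 1,

$$e^{-\delta L}f_Z\le\tilde f_Z\le f_Z.$$

The Cauchy–Binet formula gives

$$\det(X_{T^c}^\top X_{T^c})=\sum_J\det(X_J)^2\,\mathbf 1\{J\cap T=\emptyset\}.$$

Apply (9) to $X$ and to each $E_J$, and average over $T$. This shows that $\tilde f_X$ is within a factor $e^{\pm2\delta L}$ of $\sum_J\det(X_J)^2\tilde f_J$. Hence

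$$e^{-3\delta L}\le\frac{f_X}{\sum_J\det(X_J)^2f_J}\le e^{3\delta L}.$$

Also $f_X=\det Q_0$ and $\det H=\sum_J\det(X_J)^2\prod_{i\in J}\alpha_i$. It therefore suffices to prove

$$e^{-3\delta L}\prod_{i\in J}\alpha_i\le f_J\le\prod_{i\in J}\alpha_i.\tag{13}$$

The upper bound is Hadamard's inequality. For the lower bound, let $\gamma'$ be $\gamma$ with its entries in $J$ set to zero, and let $G=\Phi_J^\top\Omega(\gamma')\Phi_J$. Put $\Gamma_J=\mathrm{diag}(\gamma_i)_{i\in J}$. The matrix inversion lemma, Hadamard's inequality and monotonicity of the inverse give

$$f_J=\frac{\det G}{\det(I+\Gamma_J^{1/2}G\Gamma_J^{1/2})}\ge\frac{\det G}{\prod_{i\in J}(1+\gamma_iG_{ii})},\qquad \alpha_i\le\frac{G_{ii}}{1+\gamma_iG_{ii}}.$$

It follows that

$$\frac{f_J}{\prod_{i\in J}\alpha_i}\ge\frac{\det G}{\prod_{i\in J}G_{ii}}\ge\frac{\det G}{(\mathrm{Tr}\,G/L)^L}.\tag{14}$$

Now draw $T\sim\mu_{\gamma'}$. This set avoids $J$, and $d(\gamma')\le d(\gamma)$. Let $\bar h$ be the conditional mean of $h_{|T|}$ given $|T|\le s$. By Lemma 1, (9) and Jensen's inequality,

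$$\det G\ge e^{-\delta L}e^{-\delta}\,\bar h^L.$$

Applying (11) to single columns gives $\mathrm{Tr}\,G=\mathbb E\,\mathrm{Tr}(\Phi_J^\top P_T^\perp\Phi_J)$. If $|T|>s$, passing to a subset of size $s$ can only increase this trace. Since $h_s\le\bar h$, condition (10) gives $\mathrm{Tr}\,G\le e^\delta L\bar h$. So the right side of (14) is at least $e^{-3\delta L}$, which proves (13). ∎

### C. Proof of Lemma 3

Let $t=\varepsilon/2$. Define $\Delta_i=t/\alpha_i(\gamma)$ for $i\in S$, and $\Delta_i=0$ otherwise.

Increasing only $\gamma_i$ by $\Delta_i$ divides $\alpha_i$ by $1+t$. The other increments can only reduce $\alpha_i$ further. Thus

$$H(\gamma+\Delta)\preceq H(\gamma)/(1+t).$$

The function $d=N-\mathrm{Tr}\,\Sigma^{-1}$ is concave, and $\partial d/\partial\gamma_i=\phi_i^\top\Omega^2\phi_i\le\alpha_i$. Hence

$$d(\gamma+\Delta)\le d(\gamma)+tK\le(1+3\varepsilon/2)\nu.$$

Lemma 2 therefore applies at both points and gives

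$$\log\det Q_0(\gamma+\Delta)-\log\det Q_0(\gamma)\le9\delta L-L\log(1+t).\tag{15}$$

The matrix $\Phi X$ has rank $L$, by (9) with $T=\emptyset$. The Gauss–Markov theorem gives

$$-\log\det Q_0=\min_{W^\top\Phi X=I}\log\det(W^\top\Sigma W).$$

The right side is a minimum of concave functions of $\gamma$, so $\log\det Q_0$ is convex. Its partial derivatives are $-\alpha_i\rho_i^0$. The left side of (15) is therefore at least $-t\sum_{i\in S}\rho_i^0$. We conclude that

$$\sum_{i\in S}\rho_i^0\ge L\Big(1-\frac t2-\frac{9\delta}t\Big)=(1-\varepsilon/2)L.\qquad∎$$

### D. Proof of Theorem 1

The conclusions of Lemmas 2 and 3 are unchanged if we rescale the columns of $\Phi$ and compensate in $X$ and $\gamma$. We may therefore take $\|\phi_j\|=1$.

Let $\gamma$ be $\varepsilon$-stationary, and put $w=(\|V\|^2+\eta)^{1/2}$. Since $K\le(1-2\varepsilon)\nu$,

$$\rho_j\le(1-\varepsilon)L/K\le1-\varepsilon\qquad\text{for all }j.\tag{16}$$

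For $c\in\mathbb R^L$, define the following vectors in $\mathbb R^{N+L}$:

$$b(c)=(\Omega^{1/2}Yc,\ \sqrt\eta\,c),\qquad b_0(c)=(\Omega^{1/2}\Phi Xc,\ 0),\qquad u_j=(\Omega^{1/2}\phi_j/\sqrt{\alpha_j},\ 0).$$

Then $\|u_j\|=1$ and $\|b(c)-b_0(c)\|\le w\|c\|$. The numbers $\rho_j$ and $\rho_j^0$ are the squared lengths of the projections of $u_j$ onto the ranges of $b$ and $b_0$, respectively.

*Step 1: one temporal direction is fitted.* Put $\zeta=(\varepsilon/12)\sqrt{L/K}$. We claim that $\|b_0(c)\|\le w/\zeta$ for some unit vector $c$.

Suppose not. Then $\|b(c)-b_0(c)\|\le\zeta\|b_0(c)\|$ for all $c$. By Lemma 3, some $i\in S$ has $\rho_i^0\ge(1-\varepsilon/2)L/K$. Choose $c$ so that $b_0(c)$ is the projection of $u_i$ onto the range of $b_0$. Testing $u_i$ against $b(c)$ gives

$$\sqrt{\rho_i}\ge\frac{\sqrt{\rho_i^0}-\zeta}{1+\zeta}>\sqrt{(1-\varepsilon)L/K}.$$

The last step uses $\sqrt{1-\varepsilon/2}\ge\sqrt{1-\varepsilon}+\varepsilon/4$. This contradicts (16).

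*Step 2: all sources are fitted.* The Cauchy–Schwarz inequality gives $Q_0\preceq KH$. So the eigenvalues of $H^{-1}Q_0$ are at most $K$. By Lemma 2, their product is at least $2^{-L}$. Hence $H\preceq\Lambda^2Q_0$, where $\Lambda=(2K)^{L/2}$.

Put $m_i=\sqrt{\alpha_i}\,\|x_i\|$, and label the sources so that $m_1\ge\dots\ge m_K$. For the vector $c$ of Step 1, the first $L$ sources give

$$\sigma m_L\le(c^\top Hc)^{1/2}\le\Lambda w/\zeta.$$

Next choose a unit vector $c$ orthogonal to sources $2,\dots,L$. Then $|x_1c|\ge\sigma\|x_1\|$, and

$$\|b(c)-\sqrt{\alpha_1}(x_1c)u_1\|\le w+Km_L.$$

By (16), the distance from $u_1$ to the range of $b$ is at least $\sqrt\varepsilon$. Thus $\sigma\sqrt\varepsilon\,m_1\le w+Km_L$, and so

$$m_1\le\frac{13\Lambda K^{3/2}}{\sigma^2\varepsilon^{3/2}}\,w.\tag{17}$$

*Step 3: the estimation error.* Let $\Omega_{-j}$ be $\Omega$ with $\gamma_j$ set to zero. Put

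$$g_j=\phi_j^\top\Omega_{-j}\phi_j,\qquad \pi_j=(1+\gamma_jg_j)^{-1}.$$

Lemma 1 gives $a/2\le g_j\le1$. The Sherman–Morrison formula gives $\Omega\phi_j=\pi_j\Omega_{-j}\phi_j$, and so $\alpha_j=\pi_jg_j$. In particular,

$$\pi_i\|x_i\|^2\le2m_1^2/a\qquad(i\in S).\tag{18}$$

For $i\ne j$, apply the same formula to $\Omega_{-j}$ and the index $i$. Setting $\gamma_j=0$ can only increase $g_i$, so we obtain $|\phi_j^\top\Omega_{-j}\phi_i|\le\pi_i$. Consequently

$$\phi_j^\top\Omega Y=\pi_j(g_jx_j+r_j),\qquad \|r_j\|\le\|V\|+\sum_{i\in S\setminus\{j\}}\pi_i\|x_i\|.\tag{19}$$

It follows that $\widehat X_j-x_j=-\pi_jx_j+\gamma_j\pi_jr_j$. We have $\gamma_j\pi_j\le2/a$ and $\pi_i\le\sqrt{\pi_i}$. Using (18),

$$\|\widehat X_j-x_j\|\le\frac2a\Big(w+K\sqrt{2/a}\;m_1\Big).$$

Together with (17), this proves (12).

*Step 4: uniqueness.* Let $V=0$ and let $\gamma$ be stationary. The constants implied in this step are independent of $\eta$ and $\gamma$.

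By (17) and (18), $\pi_i=O(\eta)$ for $i\in S$. Using (19) and $Q\succeq\eta I$, we get

$$\rho_j\le\frac{2\pi_j}{a\eta}\big(\|x_j\|+O(\eta)\big)^2.\tag{20}$$

For $j\notin S$ this gives $\rho_j=O(\eta)$. When $\eta$ is small, we have $\rho_j<\theta$ and hence $\gamma_j=0$.

For $i\in S$ and small $\eta$, we have $\pi_i<1$. So $\gamma_i>0$ and $\rho_i=\theta$. Then (20) bounds $\pi_i/\eta$ below. Since $1/\pi_i=1+\gamma_ig_i$, the numbers $t_i=\log(\eta\gamma_i)$ lie in a compact interval independent of $\eta$.

Put $G=\Phi_S^\top\Phi_S$ and $D=\mathrm{diag}(e^{t_i})$. For $\gamma$ supported on $S$, the cost equals a constant plus

$$F_\eta(t)=\theta\log\det(\eta G^{-1}+D)+\log\det\big(I+X_S^\top(\eta G^{-1}+D)^{-1}X_S\big).$$

This expression is smooth in $(\eta,t)$, including at $\eta=0$. There it becomes

$$F_0(t)=\theta\sum_it_i+\log\sum_{J\subset S}e^{-\sum_{i\in J}t_i}\det(X_JX_J^\top).$$

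The Hessian of $F_0$ is the covariance of the indicator vector of a random set $J$, drawn with probabilities proportional to the terms of the sum. The empty set and all singletons have positive probability. So this Hessian is positive definite.

For small $\eta$, $F_\eta$ is therefore strictly convex on the compact box containing all stationary points. There is thus at most one stationary point. Since $F$ is coercive, its global minimum exists and is that point. ∎

### E. Proof of Theorem 2

Because $1\le L\le c_\varepsilon N$, we can choose $c_\varepsilon$ so small that $s\le(1-\varepsilon)N$ and $L\le\delta\varepsilon N/32$. Any $N$ columns of $\Phi$ are almost surely independent. We verify the volume condition with $h_k=1-k/N$.

Fix $T$ and $Z$, and put $n=N-|T|\ge\varepsilon N$. If $Z_{T^c}$ has rank below $L$, all terms in (9) vanish. Otherwise write $Z_{T^c}=UR$, where $U$ has orthonormal columns. The matrix $\Phi_{T^c}U$ has independent $\mathcal N(0,1/N)$ entries and is independent of $\Phi_T$. Bartlett's decomposition shows that

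$$\frac{\det(Z^\top\Phi^\top P_T^\perp\Phi Z)}{h_{|T|}^L\det(Z_{T^c}^\top Z_{T^c})}\ \overset{d}{=}\ \prod_{m=n-L+1}^{n}\frac mn\,\xi_m,$$

where the variables $\xi_m\sim\chi_m^2/m$ are independent. Each factor satisfies $|\log(m/n)|\le2L/n\le\delta/2$.

Put $x=m/2\ge n/4$. The moments of $\xi_m$ are $\mathbb E\xi_m^q=x^{-q}\,\Gamma(x+q)/\Gamma(x)$, where $\Gamma(\cdot)$ here denotes the gamma function. The digamma function satisfies $|\psi(x)-\log x|\le1/x$, and $\psi'(y)\le2/y$ for $y\ge1$. Taylor's formula therefore gives, for $|q|\le x/2$,

$$\log\mathbb E\xi_m^q\le\frac{|q|+2q^2}x\le\frac{4|q|+8q^2}n.$$

Take $q=\pm\delta n/64$. Since $n\ge32/\delta$, the right side is at most $|q|\delta/4$. Chernoff's bound yields

$$\Pr\Big(\Big|\sum_m\log\xi_m\Big|>\frac{\delta L}2\Big)\le2e^{-\delta^2nL/256}.$$

This bounds the probability that (9) fails. The left side of (10) is distributed as $\chi^2_{nL}/N$, so (10) fails with probability at most $e^{-\delta^2nL/8}$.

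There are at most $(eM/s)^s(2^K+1)$ pairs $(T,Z)$. We have $K\le\nu\le s\le(2+101\varepsilon^{-3})\nu$. The number of pairs is thus at most $\exp(C'_\varepsilon\nu\log(eM/\nu))$, for a constant $C'_\varepsilon$. The total failure probability is at most

$$3\exp\Big(C'_\varepsilon\nu\log\frac{eM}\nu-\frac{\delta^2\varepsilon NL}{256}\Big).$$

This is at most $e^{-c_\varepsilon NL}$ when $C_\varepsilon$ is large enough and $c_\varepsilon$ is small enough. Finally, the volume condition and general position are both invariant under $X\mapsto XA$. ∎

### F. Proof of Theorem 3

The change (7) is at most $\theta t-\rho_jt/(1+t)$. Suppose that $\gamma$ is not $\varepsilon$-stationary. There are two cases.

If $\rho_j>(1+\varepsilon)\theta$ for some $j$, take $t=\varepsilon/3$. The cost falls by at least $\varepsilon^2\theta/6\ge\varepsilon^2L/(6M)$.

If $d(\gamma)>(1+\varepsilon)\nu$, consider for each $j$ the step $t_j=-\varepsilon\gamma_j\alpha_j/4$. Since $\gamma_j\alpha_j\le1$, inequality (4) shows that the resulting $M$ changes sum to at most

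$$-\frac\varepsilon4\Big(\theta d(\gamma)-\frac L{1-\varepsilon/4}\Big)\le-\frac{\varepsilon^2L}6.$$

So one of these steps lowers the cost by at least $\varepsilon^2L/(6M)$.

In both cases the sequential algorithm gains at least this amount. The iteration bounds follow from $F\ge L\log\eta$ and $F(0)\le L\log(\eta+\|Y\|^2)$.

The iterates are bounded, because $F$ is coercive. The best single-coordinate decrease is continuous in $\gamma$ and tends to zero along the iterates. It therefore vanishes at every limit point, so every limit point is stationary.

Finally, (6) preserves positivity, because $\gamma_j\alpha_j<1$. At the limit of a convergent run, $\rho_j=\theta$ whenever $\gamma_j>0$. If $\rho_j>\theta$ at the limit, then the positive sequence $\gamma_j$ eventually increases. Its limit is then positive, which is a contradiction. Hence the limit is stationary. ∎

## References

[1] Z. Zhang and B. D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Sel. Topics Signal Process.*, 2011. arXiv:1102.3949.

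[2] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, 2007.

[3] D. P. Wipf, B. D. Rao and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Inf. Theory*, 2011.

[4] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

[5] A. Fengler, S. Haghighatshoar, P. Jung and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266.

[6] R. Balaji, K.-L. Chen, D. Cabric and B. D. Rao, "Sparse Bayesian learning algorithms revisited: From learning majorizers to structured algorithmic learning using neural networks," arXiv:2604.02513.

[7] E. Ollila, M. Esfandiari, D. P. Palomar and X. Wang, "Efficient SCA algorithms for sparse Bayesian learning," arXiv:2610.34888.

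[8] J. C. Ye, J. M. Kim and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679.

[9] A. Petrosyan, K. Pieper and H. Tran, "Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: Algorithm and analysis," arXiv:2311.12282.

[10] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, 2015.

[11] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[12] K. Lee, Y. Bresler and M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071.

[13] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, pp. 427–430, 2012.

[14] S. Ji, D. Dunson and L. Carin, "Multitask compressive sensing," *IEEE Trans. Signal Process.*, 2009.

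[15] P. D. Hoff, "Limitations on detecting row covariance in the presence of column covariance," arXiv:1512.09020.

[16] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. AISTATS*, 2003.

[17] A. Magen and A. Zouzias, "Near optimal dimensionality reductions that preserve volumes," in *Proc. APPROX-RANDOM*, 2008.

[18] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, "Determinantal processes and independence," *Probab. Surveys*, 2006.

[19] M. Dereziński, R. Khanna and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *Proc. NeurIPS*, 2020.
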